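# A square-root law for hybrid relaxations of generalized linear fractional programs with a common convex part

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxations of generalized linear fractional programs (GLFPs) are refined by cutting the domain into convex cells. The exponent of 1/ε in the number of cells grows linearly with the number of concave factors. We show that giving up cells can replace this growth by a square root. Consider p inequality constraints, each consisting of a convex function, plus a common convex quadratic form, minus k squares of linear forms, each at most κ times that quadratic form, where 2 ≤ κ ≤ p. The logarithms of GLFP terms have this structure when their denominators share enough curvature. We construct an ε-accurate relaxation that is a union of $\varepsilon^{-O(k\sqrt{\kappa p})}$ convex sets, each of size $O(\varepsilon^{-1/2})$ for a fixed system. In the worst case this exponent is optimal up to an absolute factor, whereas relaxations built on cells need $\varepsilon^{-\Omega(kp)}$ pieces. For T independent ratios in the usual outcome-space form, the optimal number is $\Theta(\varepsilon^{-3T/4})$. All lower bounds concern relaxations that are accurate on the whole domain.

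**Keywords:** generalized linear fractional programs; hybrid relaxation; mixed-integer convex formulation; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 90C11

## 1. Introduction

We study relaxations of the problem

$$\text{GLFP}:\quad \min_{x\in\chi}\ F(x)=\sum_{i=1}^p\delta_iF_i(x),\qquad F_i(x)=\prod_{j=1}^{T_i}\left(\frac{u_{ij}(x)}{d_{ij}(x)}\right)^{\alpha_{ij}},$$

where $\chi\subset\mathbb R^n$ is a polytope and the affine functions $u_{ij},d_{ij}$ are positive on $\chi$. After inverting ratios if necessary, $\alpha_{ij}>0$.

Outcome-space methods for the GLFP use convex envelopes [2] or second-order cones [3]. Jing, Gao and Huang [1] asked whether a hybrid of the two is more efficient. They estimate the work by counting the boxes needed to make the relaxation ε-accurate everywhere, and state a bound of order $\varepsilon^{-\sum_iT_i}$. On a box, however, the envelope of a product is already its convex hull [4], so a cone derived from the same bounds cannot tighten it. (Theorem 2.3 of [1] asserts a strict gain, but its hypotheses put an arithmetic mean below the corresponding geometric mean.) To profit from the convex part that a cone retains, one has to branch differently.

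The best general bounds we know come from quadratic programming. With T concave directions, one keeps the convex part and subdivides each direction. This gives $O(\varepsilon^{-T/2})$ subproblems [5], or about $(T/2)\log_2(1/\varepsilon)$ binary variables [6]; see [7] for a hybrid formulation of bilinear terms. Lower bounds have been obtained from midpoints [8] and from colorings [9]. In all these constructions, each subproblem is valid on a convex cell. How few subproblems suffice if this requirement is dropped?

Our results are as follows.

(*i*) Suppose that the constraints share a convex quadratic part, and that each has at most k concave directions of relative curvature at most κ ≥ 1 (Assumption 2.1). Then $O(k\sqrt{\kappa p})\log_2(1/\varepsilon)+O(1)$ binary variables suffice (Theorem 4.1). The relaxation combines exact convex constraints with envelopes of univariate squares. It branches on colors assigned to digit vectors.

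(*ii*) For 2 ≤ κ ≤ p, an explicit GLFP shows that no mixed-integer convex relaxation improves this order. For the same instance, relaxations built on cells need exponent $\Omega(kp)$, even with exact convex hulls on arbitrary overlapping cells (Theorem 5.1).

(*iii*) Some coupling assumption is necessary. For T independent ratios the optimal exponent is exactly 3T/4. A cone whose scaling depends on ε attains it, while boxes need exponent T (Theorem 2.1).

The absolute constant in (*i*) is large, and the size of that formulation is exponential in the number of concave directions. For separable concave parts we also give a formulation of polynomial size, with a weaker saving (Theorem 4.3). As in the count of [1], accuracy is required on the whole domain. An algorithm that prunes for one particular objective may need fewer subproblems.

Several ideas are borrowed. The convex body of Section 3 and the use of its random translates adapt the foam constructions of Raz [10], Kindler et al. [11], and Alon and Klartag [12]. Coupling convex hulls through marginals comes from linear programming decoding [13], and logarithmic encoding from [14]. The lower bound is a multiscale relative of the isoperimetric arguments in [15, 16].

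Section 2 sets up the relaxations, and Section 3 develops the branching rule. Section 4 contains the formulations, the algorithm and their complexity. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Equivalent form of the GLFP and its relaxations

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $0<\varepsilon\le1$. Unless stated otherwise, implied constants multiplying powers of ε, and additive $O(1)$ terms, may depend on the system but not on ε.

### 2.1. Equivalent transformation

Put $f_i=\ln F_i$. For positive weights $\delta_i$, the GLFP is equivalent to

$$\text{EP}:\quad\min\Big\{\sum_i\delta_ie^{y_i}:\ x\in\chi,\ f_i(x)\le y_i,\ i=1,\dots,p\Big\}.$$

All nonconvexity now lies in the constraints. The next definition applies to any continuous $f=(f_1,\dots,f_p)$ on a compact convex set $\chi$.

**Definition 2.1.** An *ε-relaxation* is a set that contains the graph of f and is contained in

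$$\mathcal E_\varepsilon=\{(x,y):x\in\chi,\ y_i\ge f_i(x)-\varepsilon\text{ for all }i\}.$$

- $N(\varepsilon)$ is the least number of convex sets whose union is an ε-relaxation.
- $N_{\rm cell}(\varepsilon)$ is the least number of convex *cells* covering χ such that the convex hull of the graph over each cell lies in $\mathcal E_\varepsilon$.
- $\nu(\varepsilon)$ is the least ν such that some ε-relaxation is a projection of $\mathcal K\cap(\mathbb R^m\times\mathbb Z^\nu)$, with $\mathcal K$ convex and m arbitrary.

Clearly $N\le N_{\rm cell}$. Call $S\subset\chi$ *compatible* if

$$f_i\Big(\frac{x+x'}2\Big)\le\frac{f_i(x)+f_i(x')}2+\varepsilon\qquad(x,x'\in S,\ 1\le i\le p).\tag{2.1}$$

Every cell is compatible. The following is the midpoint argument of [8].

**Lemma 2.1.** The set χ can be covered by $\min\{N(\varepsilon),2^{\nu(\varepsilon)}\}$ compact compatible sets.

*Proof.* Group the points x by a convex piece containing $(x,f(x))$, or by the parity vector of the integer variables in a lift of $(x,f(x))$. The midpoint of two graph points in one group belongs to the relaxation, which gives (2.1). Closures of compatible sets are compatible. □

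We will also use the following consequence of Taylor's theorem:

$$\frac{(s-t)^2}{32}\le\ln\frac{s+t}2-\frac{\ln s+\ln t}2\le\frac{(s-t)^2}8\qquad(s,t\in[1,2]).\tag{2.2}$$

### 2.2. Relaxation of independent ratios

In [1], a ratio $u/d$ is replaced by a variable z. For a positive term, the nonconvex expressions to be relaxed are $-zd$, from $u\le zd$, and $\ln z$.

**Theorem 2.1.** For the system $(-z_jd_j,\ \ln z_j)_{j\le T}$ on $[1,2]^{2T}$, both $N(\varepsilon)$ and $N_{\rm cell}(\varepsilon)$ are $\Theta(\varepsilon^{-3T/4})$. If the cells are axis-parallel boxes, at least $(4\varepsilon)^{-T}$ are needed.

*Proof.* Let $\omega=\sqrt\varepsilon$, and write

$$-zd=\frac{(z-\omega d)^2-(z+\omega d)^2}{4\omega}.$$

Cut the range of $z+\omega d$ into intervals of length $\omega^{3/2}$. On each resulting strip, keep the first square and replace the second by its secant. The error is at most $\varepsilon/16$. On a strip z varies by at most $2\omega$, so the secant of $\ln z$ has error at most $\varepsilon/2$. Products of strips give $O(\varepsilon^{-3T/4})$ cells.

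Conversely, project a compatible set onto one pair $(z_j,d_j)$. By (2.1) and (2.2), its differences satisfy $|\Delta z|\le6\omega$ and $\Delta z\,\Delta d\le4\omega^2$. Thus $z-\omega d$ varies by at most $7\omega$. Where $z-\omega d$ is constant, $|\Delta d|\le2\sqrt\omega$. The projection therefore has area at most $14\omega^{3/2}$, and the set has volume at most $(14\varepsilon^{3/4})^T$. Apply Lemma 2.1. For a box, each projection has area at most $4\varepsilon$. □

### 2.3. Terms with a common convex part

**Assumption 2.1.** There are a linear map $x\mapsto w\in\mathbb R^r$, vectors $\theta_{ij}\in\mathbb R^r$ and continuous convex functions $g_i$ on χ such that

$$f_i(x)=g_i(x)+|w|^2-\sum_{j=1}^{k_i}\langle\theta_{ij},w\rangle^2,\qquad i=1,\dots,p.\tag{2.3}$$

Define

$$W=\sum_{i=1}^pk_i\sum_{j=1}^{k_i}|\theta_{ij}|^2.$$

Let $\mathcal F(p,k,\kappa)$ be the class of these systems with $k_i\le k$ and $|\theta_{ij}|^2\le\kappa$. In this class $\sqrt W\le k\sqrt{\kappa p}$. Replacing the concave squares by secants gives the known bounds

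$$N_{\rm cell}(\varepsilon)=O(\varepsilon^{-kp/2}),\qquad\nu(\varepsilon)\le\tfrac{kp}2\log_2(1/\varepsilon)+O(1).\tag{2.4}$$

**Remark 2.1.** For a GLFP, suppose that a matrix $H\succeq0$ satisfies

$$H\preceq\sum_j\alpha_{ij}\nabla d_{ij}\nabla d_{ij}^\top/d_{ij}(x)^2\qquad(x\in\chi,\ 1\le i\le p),$$

and that every $\nabla u_{ij}$ lies in the range of H. Comparing Hessians shows that (2.3) holds with

$$w=(H/2)^{1/2}x,\qquad\theta_{ij}=\sqrt{\alpha_{ij}}\,(H^{1/2})^+\nabla u_{ij}/\min_\chi u_{ij}.$$

Here $k_i$ counts the nonconstant numerators of term i. Projecting w onto the span of the $\theta_{ij}$ preserves the form (2.3), so one may take $r\le\sum_ik_i$, however large n is.

It is convenient to make the vectors rational. Let $k=\max_ik_i$, and fix an integer $Q\ge2\sqrt{rk}$. Round the coordinates of $\theta_{ij}$ toward zero to multiples of $1/Q$, obtaining $\theta'_{ij}$. Then

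$$\sum_j\langle\theta_{ij},w\rangle^2\le2\sum_j\langle\theta'_{ij},w\rangle^2+\tfrac12|w|^2.$$

Hence (2.3) holds with $w/\sqrt2$ and $2\theta'_{ij}$, after a convex quadratic is added to $g_i$. In Sections 3 and 4.1 we therefore assume, keeping the original value of W, that

$$\theta_{ij}=a_{ij}/Q,\quad a_{ij}\in\mathbb Z^r,\qquad\sum_{i,j}k_i|\theta_{ij}|^2\le4W.\tag{2.5}$$

## 3. Branching technique

Two points far apart can share a subproblem if their displacement gains as much from $|w|^2$ as it loses in the concave squares. We construct a coloring with this property. We use the Brunn–Minkowski inequality for compact sets, and Prékopa's theorem that marginals of log-concave functions are log-concave; see [17].

**Lemma 3.1.** Let $v_1,\dots,v_m$ span $\mathbb R^r$, and put $\sigma=2(\sum_s|v_s|^2)^{1/2}$. The polytope $\Pi=\{h:|\langle v_s,h\rangle|\le\pi/2\text{ for all }s\}$ contains a convex body K with

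$$\operatorname{vol}(K+\mathbb B)\le e^\sigma\operatorname{vol}K.$$

*Proof.* Let $G(h)=\prod_s\cos^2\langle v_s,h\rangle$ on Π, and $G=0$ elsewhere. This function is even and log-concave, and its gradient vanishes on $\partial\Pi$. Inside Π, write $G=e^{-U}$. Since $\int_\Pi\Delta G=0$,

$$\int G|\nabla U|^2=\int G\,\Delta U=2\sum_s|v_s|^2\int\frac{G}{\cos^2\langle v_s,h\rangle}.$$

Fix $v_s\ne0$. Let $\varrho(t)$ be the marginal density of the last integrand in the variable $t=\langle v_s,h\rangle$. It is even and log-concave, hence nonincreasing in $|t|$. Chebyshev's integral inequality gives

$$\int G=\int_{-\pi/2}^{\pi/2}\varrho(t)\cos^2t\,dt\ge\frac12\int_{-\pi/2}^{\pi/2}\varrho(t)\,dt.$$

Thus $\int G|\nabla U|^2\le\sigma^2\int G$, and the Cauchy–Schwarz inequality yields $\int|\nabla G|\le\sigma\int G$.

By the coarea formula, some convex body $K=\{G\ge t\}$, with $0<t<1$, has surface area at most $\sigma\operatorname{vol}K$. The function $\lambda\mapsto\ln\operatorname{vol}(K+\lambda\mathbb B)$ is concave by Brunn–Minkowski, and its right derivative at zero is at most σ. Take $\lambda=1$. □

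Put $\eta_i=1/(15\sqrt{k_i})$. Apply Lemma 3.1 to the vectors $2\pi\theta_{ij}/\eta_i$ together with $e_l/\sqrt r$, $1\le l\le r$. By (2.5),

$$\sigma\le2\sqrt{1+3600\pi^2W}\le2+377\sqrt W.\tag{3.1}$$

Let B be a sufficiently large power of 4, independent of ε, and let $M=B^3$.

**Lemma 3.2.** There is a coloring $\operatorname{col}:\mathbb Z_M^r\to\{0,1\}^\beta$, with $\beta\le3(\sigma+1)\log_2B$, that has the following property. If $\operatorname{col}(a)=\operatorname{col}(a')$, and $h\in\mathbb Z^r$ satisfies $h\equiv a-a'$ and $|h|\le B^2$, then

$$|\langle\theta_{ij},h\rangle|\le\eta_i|h|\qquad\text{for all }i,j.\tag{3.2}$$

*Proof.* Fix $\lambda\in\{2,4,8,\dots,B^2\}$. The set $\lambda(K+\mathbb B)$ has sup-norm diameter at most $B^2(\pi\sqrt r+2)<M$. It therefore embeds in the torus $\mathbb R^r/M\mathbb Z^r$.

Choose centers on the torus by a Poisson process of intensity $1/\operatorname{vol}(\lambda(K+\mathbb B))$. Let $S_\lambda$ consist of the points a such that exactly one center c satisfies $a\in c+\lambda(K+\mathbb B)$, and that center also satisfies $a\in c+\lambda K$. For every a,

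$$\Pr(a\in S_\lambda)=e^{-1}\frac{\operatorname{vol}K}{\operatorname{vol}(K+\mathbb B)}\ge e^{-\sigma-1}.$$

Suppose that $a,a'\in S_\lambda$, $h\equiv a-a'$ and $|h|\le\lambda$. If c is the center of $a'$, then $a\in c+\lambda(K+\mathbb B)$, so c is also the center of a. The embedding gives $h\in\lambda(K-K)$. Hence $|\langle\theta_{ij},h\rangle|\le\lambda\eta_i/2$, which implies (3.2) when $\lambda/2\le|h|\le\lambda$.

Intersect independent sets $S_\lambda$ over the $2\log_2B$ values of λ. Pairs in the intersection satisfy (3.2) for all integer h with $|h|\le B^2$. Each point belongs to the intersection with probability at least $B^{-2.9(\sigma+1)}$.

Take $2^\beta$ independent copies, where $\beta=\lfloor3(\sigma+1)\log_2B\rfloor$. The probability that they fail to cover $\mathbb Z_M^r$ is at most $B^{3r}\exp(-B^{0.1}/2)$, which is less than one for large B. Color each point by a copy containing it. □

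We next turn (3.2) into an inequality in which each summand involves only one variable. This is what will keep the subproblems small.

Let Λ index the linear forms $w_1,\dots,w_r$ and $w_{ij}=\langle a_{ij},w\rangle$. The *pattern* of $w\in\mathbb R^r$ is $(\lfloor w_s\rfloor\bmod M)_{s\in\Lambda}$. Patterns form a finite set $\mathcal A$. The color of a pattern is the color of its first r entries. For an integer m, let $[m]$ be its distance to $M\mathbb Z$, and put

$$\varphi(m)=[m]^2\,\mathbf 1\{\sqrt B\le[m]\le2B^{3/2}\},\qquad\psi(m)=[m]^2\,\mathbf 1\{[m]\ge2\}.$$

**Lemma 3.3.** If $\xi,\xi'\in\mathcal A$ have the same color, then

$$\varphi(\xi_{ij}-\xi'_{ij})\le4Q^2\eta_i^2\sum_{l=1}^r\psi(\xi_l-\xi'_l)\qquad\text{for all }i,j.$$

*Proof.* Let $m=\xi_{ij}-\xi'_{ij}$, and assume $\varphi(m)\ne0$. Choose $h_l\equiv\xi_l-\xi'_l$ of least absolute value, and put $\Psi=\sum_l\psi(h_l)$. Then $|h|\le\sqrt\Psi+\sqrt r$. Since $a_{ij}$ is integral, accounting for the rounding gives

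$$[m]\le|\langle a_{ij},h\rangle|+\|a_{ij}\|_1+1.$$

If $|h|\le B^2$, Lemma 3.2 bounds the first summand by $Q\eta_i|h|$. If $|h|>B^2$, then $[m]\le2B^{3/2}\le Q\eta_i|h|$ for large B. In both cases,

$$[m]\le Q\eta_i\sqrt\Psi+\big(Q\eta_i\sqrt r+\|a_{ij}\|_1+1\big).$$

For large B the bracket is at most $\sqrt B/2\le[m]/2$. Thus $[m]\le2Q\eta_i\sqrt\Psi$. □

The last lemma sums over scales. Fix a mesh $\tau>0$, and let $\tau_b=\tau B^b$ for $0\le b\le L$.

**Lemma 3.4.** Let $c,c'$ be integers, $t\in[c\tau,(c+1)\tau]$ and $t'\in[c'\tau,(c'+1)\tau]$. Suppose that $D=|t-t'|\le2\tau_L$. With $m_b=\lfloor c/B^b\rfloor-\lfloor c'/B^b\rfloor$,

$$\sum_b\tau_b^2\psi(m_b)\le13D^2,\qquad D^2\le4\sum_b\tau_b^2\varphi(m_b)+4B\tau^2.$$

*Proof.* We have $\big||m_b|-D/\tau_b\big|\le1$. If $\psi(m_b)\ne0$, then $\tau_b\le D$ and $\tau_b[m_b]\le\min\{2D,M\tau_b/2\}$. At most three levels satisfy $D/M<\tau_b\le D$, and they contribute at most $12D^2$. The finer levels contribute at most $D^2$, by a geometric series.

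The second inequality is immediate if $D<2\sqrt B\,\tau$. Otherwise some level satisfies $2\sqrt B\le D/\tau_b<2B^{3/2}$. At this level $\sqrt B\le|m_b|=[m_b]\le2B^{3/2}$ and $D\le2\tau_b|m_b|$. □

## 4. Hybrid relaxation, algorithm, and computational complexity

### 4.1. The hybrid relaxation

Let R bound all $|w_s|$, $s\in\Lambda$, on χ. Set $\tau=\sqrt{\varepsilon/(2kB+r)}$, and let $L\ge0$ be least with $\tau_L\ge R+1$. Introduce

- weights $\lambda_{sce}\ge0$, for $s\in\Lambda$, $\lfloor-R/\tau\rfloor\le c\le\lfloor R/\tau\rfloor$ and $e\in\{0,1\}$;
- weights $\mu_{b\xi}\ge0$, for $0\le b\le L$ and $\xi\in\mathcal A$;
- binary vectors $\zeta_b\in\{0,1\}^\beta$, for $0\le b\le L$.

The hybrid relaxation (HR) consists of $x\in\chi$ and

$$\sum_{c,e}\lambda_{sce}=1,\qquad\sum_{c,e}\lambda_{sce}(c+e)\tau=w_s,\qquad\sum_{c,e}\lambda_{sce}(c+e)^2\tau^2=S_s,\tag{4.1}$$

$$\sum_{c,e:\ \lfloor c/B^b\rfloor\equiv a}\lambda_{sce}=\sum_{\xi:\ \xi_s=a}\mu_{b\xi}\qquad(s\in\Lambda,\ 0\le b\le L,\ a\in\mathbb Z_M),\tag{4.2}$$

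$$\sum_\xi\mu_{b\xi}\operatorname{col}(\xi)=\zeta_b\qquad(0\le b\le L),\tag{4.3}$$

$$y_i\ge g_i(x)+\sum_{l=1}^rS_l-Q^{-2}\sum_{j=1}^{k_i}S_{ij}-\frac{r\tau^2}4\qquad(1\le i\le p).\tag{4.4}$$

Only $g_i$ is nonlinear. For quadratic $f_i$, each constraint (4.4) is second-order cone representable.

**Theorem 4.1.** Under Assumption 2.1, the projection of HR onto $(x,y)$ is an ε-relaxation. HR has $O(\varepsilon^{-1/2})$ additional variables and linear constraints, and at most

$$(5+570\sqrt W)\log_2(1/\varepsilon)+O(1)$$

binary variables. In particular, $N(\varepsilon)=O\big(\varepsilon^{-(5+570\sqrt W)}\big)$.

*Proof.* **Step 1: validity.** Given $x\in\chi$, put the weights $\lambda_{sce}$ on the two endpoints of the interval $c=\lfloor w_s/\tau\rfloor$, with mean $w_s$. Then $w_s^2\le S_s\le w_s^2+\tau^2/4$. Concentrate $\mu_b$ on the pattern of $w/\tau_b$, and let $\zeta_b$ be its color. All constraints hold with $y=f(x)$.

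**Step 2: accuracy.** Take any solution of HR. For each s, the weights $\lambda_s$ define a random variable $(c+e)\tau$, with variance $V_s=S_s-w_s^2$. Draw two independent samples from $\lambda_s$, and let $D_s$ and $m_{sb}$ be the corresponding quantities of Lemma 3.4. Then $\mathbb ED_s^2=2V_s$.

By (4.1) and (4.2), $\mu_b$ is a probability distribution. By (4.3), its support has the single color $\zeta_b$, since a vertex of a cube is not a proper convex combination of other vertices. Draw $\xi,\xi'$ independently from $\mu_b$. By (4.2), $\xi_s-\xi'_s$ has the same law as $m_{sb}$ modulo M, for each s separately. Taking expectations in Lemma 3.3 therefore gives

$$\mathbb E\varphi(m_{ij,b})\le4Q^2\eta_i^2\sum_l\mathbb E\psi(m_{lb}).$$

No joint distribution across levels is needed. Both parts of Lemma 3.4 now yield

$$\begin{aligned}2V_{ij}&\le4\sum_b\tau_b^2\,\mathbb E\varphi(m_{ij,b})+4B\tau^2\\&\le16Q^2\eta_i^2\sum_l\sum_b\tau_b^2\,\mathbb E\psi(m_{lb})+4B\tau^2\\&\le208\,Q^2\eta_i^2\sum_l2V_l+4B\tau^2.\end{aligned}$$

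Since $208\eta_i^2<1/k_i$, summing over j gives

$$Q^{-2}\sum_jV_{ij}\le\sum_lV_l+2kB\tau^2.$$

The right side of (4.4) is consequently

$$f_i(x)+\sum_lV_l-Q^{-2}\sum_jV_{ij}-\frac{r\tau^2}4\ge f_i(x)-\varepsilon.$$

**Step 3: size.** We have $L+1\le\frac12\log_B(1/\varepsilon)+O(1)$. The number of binary variables is thus

$$(L+1)\beta\le\tfrac32(\sigma+1)\log_2(1/\varepsilon)+O(1),$$

and (3.1) gives the stated bound. There are $O(1/\tau)$ weights λ. Since $\mathcal A$ and M do not depend on ε, there are $O(L+1)$ weights μ and equations. Each value of ζ gives one convex piece. □

The errors $V_s$ of the individual squares need not be small. The coloring only ensures that the error in the convex part outweighs the error in each concave part.

### 4.2. Algorithm and global convergence

**Algorithm 1.**

**Step 0.** Choose a coloring as in Lemma 3.2. This is a finite search, independent of ε. Form HR.

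**Step 1.** For each value of $\zeta=(\zeta_0,\dots,\zeta_L)$, minimize $\sum_i\delta_ie^{y_i}$ over HR.

**Step 2.** Return the point $\hat x$ from a subproblem of least value.

**Theorem 4.2.** Suppose that all $\delta_i>0$ and that the functions $\ln F_i$ satisfy Assumption 2.1. Algorithm 1 solves $O\big(\varepsilon^{-(5+570\sqrt W)}\big)$ convex programs and returns $\hat x\in\chi$ with $F(\hat x)\le e^\varepsilon\min_\chi F$.

*Proof.* Let v be the least subproblem value, attained at $(\hat x,\hat y)$. By validity, $v\le\min_\chi F$. By accuracy, $F_i(\hat x)\le e^{\hat y_i+\varepsilon}$, so $F(\hat x)\le e^\varepsilon v$. The count is that of Theorem 4.1. □

### 4.3. A formulation of polynomial size

The set $\mathcal A$ is exponentially large in r. In the separable case it can be replaced by explicit parity checks.

**Theorem 4.3.** Suppose that (2.3) holds with every $\theta_{ij}$ a multiple of a coordinate vector. Let $\sum_j|\theta_{ij}|^2\le A$ for all i, and $|w_l|\le R$ on χ, where $r\ge2$, $1\le A\le\sqrt r$ and $R\ge1$. There is an explicit ε-relaxation given by $x\in\chi$, p convex constraints, and a number of additional variables and linear constraints polynomial in $r,R,1/\varepsilon$. It has

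$$O\big(A^{2/5}r^{4/5}\log^2r\,\log(rR/\varepsilon)\big)$$

binary variables, with an absolute implied constant.

*Proof.* Put $J=\lceil(r/A^2)^{1/5}\rceil+1$ and $\tau^2=\varepsilon/(A(J+1)^2+r)$. Use (4.1) for the coordinates $w_l$ only, with $B=2$ and L chosen as before. Split the coordinates into $\lceil r/(J-1)\rceil$ groups of size at most $J-1$.

At each level b, each group selects an offset $o\in\{0,\dots,J-1\}$. Its weights must be supported on intervals with $\lfloor c/2^b\rfloor\not\equiv o\pmod J$. For a true point w, such an offset exists by the pigeonhole principle. Give each allowed interval the two-bit symbol

$$\big\lfloor(\lfloor c/2^b\rfloor-o)/J\big\rfloor\bmod4.$$

To express this linearly, split each $\lambda_l$ at each level into J parts, one per offset and supported on its allowed intervals. Require their masses to agree within a group, and select one offset as in (4.3). The means of the symbol bits are linear in these parts.

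Let $t=\lceil\log_2r\rceil$, and let q be the least prime with $q\ge12A(J+1)^2t$. Following the design of [18], assign to the coordinates distinct polynomials $P_l$ over $\mathbb F_q$ of degree less than t. Each $(a,a')\in\mathbb F_q^2$ defines a *check* $\{l:P_l(a)=a'\}$. Every coordinate lies in q checks, and two coordinates share at most t checks.

For each level, bit position and check, introduce one binary variable. Require it and the bit means in that check to form a point in the convex hull of the 0/1 vectors of even sum. This hull is a projection of the unit flows in an acyclic network with two nodes per layer. Finally, impose (4.4), representing each concave square by $|\theta_{ij}|^2S_l$ for its coordinate l. Validity follows as in Theorem 4.1.

For accuracy, draw two independent samples from $\lambda_l$, at distance D. Let $X_{lb}$ count the symbol bits in which they differ at level b. Different symbols are separated by a forbidden interval, so $X_{lb}>0$ implies $D\ge\tau_b$. If $(J+1)\tau_b\le D<2(J+1)\tau_b$, the integers $\lfloor c/2^b\rfloor$ differ by between J and 3J, so the symbols differ. Hence

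$$\sum_b\tau_b^2X_{lb}\le3D^2,\qquad D^2\le4(J+1)^2\sum_b\tau_b^2X_{lb}+(J+1)^2\tau^2.$$

Two vectors of equal parity cannot differ in exactly one coordinate. Taking expectations within each check and summing over the q checks through l gives $q\,\mathbb EX_{lb}\le t\sum_{l'}\mathbb EX_{l'b}$. Therefore

$$V_l\le A^{-1}\sum_{l'}V_{l'}+(J+1)^2\tau^2,$$

and the error in each constraint is at most $(A(J+1)^2+r)\tau^2=\varepsilon$.

There are $O(\log(rR/\varepsilon))$ levels. Each uses $\lceil r/(J-1)\rceil\lceil\log_2J\rceil+2q^2$ binary variables, which gives the bound. □

## 5. Comparison with other relaxation methods

Let $\kappa\ge2$, $\alpha=(\kappa-1)/4$ and $\chi=[1,2]^{kp}$. Consider the GLFP terms

$$F_i(x)=\prod_{j=1}^kx_{ij}^{\alpha}\ \prod_{l\ne i}\prod_{j=1}^k\frac1{x_{lj}},\qquad i=1,\dots,p.\tag{5.1}$$

The Hessian of $f_i=\ln F_i$ is diagonal. Its entries are at least $-\alpha$ in block i and at least 1/4 elsewhere. Thus (2.3) holds with $w=x/\sqrt8$ and $\theta_{ij}=\sqrt\kappa\,e_{ij}$, and the system belongs to $\mathcal F(p,k,\kappa)$.

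**Theorem 5.1.** For the logarithms of the terms (5.1),

$$\min\{N(\varepsilon),2^{\nu(\varepsilon)}\}=\Omega\big(\varepsilon^{-k\min\{p,\sqrt{\kappa p}\}/140}\big),\qquad N_{\rm cell}(\varepsilon)=\Omega\big(\varepsilon^{-kp/50}\big).$$

*Proof.* Let S be compact and compatible. For $h\in S-S$, write $h_i$ for block i and $h_{-i}$ for the other blocks. By (2.1) and (2.2), $\alpha|h_i|^2/32-|h_{-i}|^2/8\le\varepsilon$. Hence

$$|h_i|\le\gamma|h_{-i}|+\rho_0,\qquad\gamma=\frac4{\sqrt{\kappa-1}},\quad\rho_0=\sqrt{128\varepsilon}.\tag{5.2}$$

We may assume $\rho_0\le1$.

**(i) Arbitrary pieces.** Put $V(\rho)=\operatorname{vol}(S+[0,\rho]^{kp})$, and fix $\rho\ge\rho_0$. We double the cube one block at a time:

$$A_i=S+\big([0,2\rho]^{ki}\times[0,\rho]^{k(p-i)}\big),\qquad0\le i\le p.$$

Take a nonempty section Y of $A_{i-1}$ in which all coordinates outside block i are fixed. Two points of Y arise from points of S whose difference satisfies $|h_{-i}|\le2\rho\sqrt{kp}$. By (5.2),

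$$\operatorname{diam}Y\le2\gamma\rho\sqrt{kp}+\rho+\rho\sqrt k\le2\rho\sqrt k\,(1+\gamma\sqrt p).$$

The unit ball of $\mathbb R^k$ has volume at most $(5/\sqrt k)^k$. So $(\operatorname{vol}Y)^{1/k}\le\rho/u$, where $u=1/(10(1+\gamma\sqrt p))$.

The corresponding section of $A_i$ is $Y+[0,\rho]^k$. By Brunn–Minkowski, its volume is at least $(1+u)^k\operatorname{vol}Y\ge2^{uk}\operatorname{vol}Y$. Integrating over sections and multiplying over i gives

$$V(2\rho)\ge2^{ukp}V(\rho).$$

Double ρ from $\rho_0$ until it lies in $(1/2,1]$. Since $V(1)\le2^{kp}$,

$$\operatorname{vol}S\le V(\rho_0)\le2^{kp}(2\rho_0)^{ukp}=O(\varepsilon^{ukp/2}).$$

As $\gamma\le6/\sqrt\kappa$, we have $ukp/2\ge k\min\{p,\sqrt{\kappa p}\}/140$. Lemma 2.1 gives the first bound.

**(ii) Cells.** Suppose that S is also convex and has positive volume. By John's theorem, it contains an ellipsoid E with $\operatorname{vol}S\le(kp)^{kp}\operatorname{vol}E$. Let U be the span of the semiaxes of E of length at least $10\rho_0$.

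For a unit vector $h\in U$, we have $10\rho_0h\in S-S$. Since $\gamma\le4$, (5.2) gives $|h_i|\le4|h_{-i}|+1/10$. This forces $|h_{-i}|\ge1/5$, and so $|h_i|^2\le24/25$ for every i.

Every diagonal entry of the orthogonal projector onto U is therefore at most 24/25. Taking the trace gives $\dim U\le24kp/25$. At least $kp/25$ semiaxes are shorter than $10\rho_0$, and the others are bounded. Thus $\operatorname{vol}S=O(\varepsilon^{kp/50})$, which gives the second bound. □

**Corollary 5.1.** For $\kappa\ge2$, the supremum over $\mathcal F(p,k,\kappa)$ of

$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}$$

lies between $\frac1{140}k\min\{p,\sqrt{\kappa p}\}$ and $575\,k\min\{p,\sqrt{\kappa p}\}$. The same holds with $2^\nu$ in place of N. With $N_{\rm cell}$ in place of N, the supremum lies between $kp/50$ and $kp/2$.

*Proof.* Combine (2.4), Theorem 4.1 and Theorem 5.1. □

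**Remark 5.1.** The quadratic system $f_i(x)=|x|^2-\kappa|x_i|^2$ also satisfies (5.2), so the same bounds apply to it. In particular, take the p constraints

$$\sum_{l\ne i}x_l^2-x_i^2\le y_i,\qquad x\in[1,2]^p.$$

The optimal coefficient of $\log_2(1/\varepsilon)$ in the number of integer variables has order $\sqrt p$. Theorem 4.3 achieves $O(p^{4/5}\log^2p)$ with polynomial size. Every formulation whose binary variables select cells needs order p.

## 6. Conclusions

The benefit of keeping the convex part of a GLFP exact depends on how its terms are coupled. For T independent ratios, a suitably scaled cone lowers the accuracy exponent from T to 3T/4, and no relaxation does better. When p terms share a convex part as in Assumption 2.1, with k and κ ≥ 2 fixed, the optimal worst-case exponent has order $\sqrt p$. No subdivision into convex cells attains this order.

Two questions remain open. Can the order $\sqrt p$ be reached with size polynomial in p? Can the size be made polylogarithmic in 1/ε?

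## References

1. X. Jing, Y. Gao, X. Huang, A hybrid relaxation method for solving generalized linear fractional programs, *J. Ind. Manag. Optim.*, **22** (2026), 581–611.
2. H. W. Jiao, B. B. Li, Y. L. Shang, An outer space approach to tackle generalized affine fractional program problems, *J. Optim. Theory Appl.*, **201** (2024), 1–35.
3. Z. S. Hou, S. Y. Liu, A spatial branch-reduction-bound algorithm for solving generalized linear fractional problems globally, *Chaos Soliton. Fract.*, **176** (2023), 114144.
4. F. A. Al-Khayyal, J. E. Falk, Jointly constrained biconvex programming, *Math. Oper. Res.*, **8** (1983), 273–286.
5. S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.*, **57** (1992), 279–311.
6. B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming relaxations in quadratic optimization, arXiv:2011.08823.
7. B. Beach, R. Burlacu, A. Bärmann, L. Hager, R. Hildebrand, Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming: Part I, arXiv:2211.00876.
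8. M. Lubin, J. P. Vielma, I. Zadik, Mixed-integer convex representability, *Math. Oper. Res.*, **47** (2022), 720–749.
9. A. Duguet, S. U. Ngueveu, F. Lamothe, On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint, arXiv:2609.28794.
10. R. Raz, A counterexample to strong parallel repetition, *SIAM J. Comput.*, **40** (2011), 771–777.
11. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson, Spherical cubes and rounding in high dimensions, *Proc. FOCS*, 2008.
12. N. Alon, B. Klartag, Economical toric spines via Cheeger's inequality, *J. Topol. Anal.*, **1** (2009), 101–111.
13. J. Feldman, M. J. Wainwright, D. R. Karger, Using linear programming to decode binary linear codes, *IEEE Trans. Inform. Theory*, **51** (2005), 954–972.
14. J. P. Vielma, G. L. Nemhauser, Modeling disjunctive constraints with a logarithmic number of binary variables and constraints, *Math. Program.*, **128** (2011), 49–72.
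15. U. Feige, G. Kindler, R. O'Donnell, Understanding parallel repetition requires understanding foams, *Proc. IEEE Conf. Computational Complexity*, 2007.
16. J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran, Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma, preprint, 2023.
17. R. J. Gardner, The Brunn–Minkowski inequality, *Bull. Amer. Math. Soc.*, **39** (2002), 355–405.
18. W. H. Kautz, R. C. Singleton, Nonrandom binary superimposed codes, *IEEE Trans. Inform. Theory*, **10** (1964), 363–377.
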